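# A Short Proof of the Risk Bound for Boosted Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the excess empirical risk bound of London, Lu, Sandler and Joachims for boosted off-policy learning (BOPL). The algorithm, hypotheses and constant are unchanged, and rewards may have either sign. The original proof rests on a spectral norm bound for the Hessian of a softmax probability. We replace that analysis with three scalar facts: Hoeffding's lemma (whose brief proof is included), the inequality $e^z\ge 1+z$, and the fact that probabilities sum to one.

## 1 INTRODUCTION

Boosting algorithms are typically analyzed by showing that every round lowers the training objective by a definite amount (Schapire and Freund, 2012). London et al. (2023) brought this kind of guarantee to learning from logged bandit feedback. Their algorithm, BOPL, builds a softmax policy one predictor at a time, and their main theorem bounds its excess empirical risk in terms of the ensemble weights.

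The difficult step in that theorem is to control how far a softmax probability strays from its linear approximation. The probability is neither convex nor concave in the scores. Rewards can be negative, so the error must be bounded on both sides. The constant also matters, because it is built into the algorithm's step size. London et al. handle these issues by computing the Hessian of the probability and bounding its spectral norm.

In this paper, we show that this Hessian is not needed. The old and new policies both have total mass one, so *the linearization errors of the actions sum to zero*. It therefore suffices to bound the errors from below, since one action can exceed its linear prediction only by as much as the others fall short of theirs. The lower bound follows in one line from Hoeffding's lemma, and it has exactly the constant that BOPL requires.

## 2 RELATED WORK

The only earlier proof of the theorem that we know of is that of London et al. (2023, Appendices A, B.1 and C.1). It follows a common pattern in the analysis of softmax policies, in which a Hessian bound yields smoothness and smoothness yields descent. Mei et al. (2020, Lemma 2) take the same route, with a constant too large for the present purpose. Liu et al. (2024) instead use an explicit improvement identity for the tabular policy gradient step. That identity does not cover boosting, where a base learner chooses the direction.

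Our bound on the softmax normalizer is the lemma of Hoeffding (1963), and we reproduce its textbook proof. A Euclidean version of the bound is due to Böhning (1992). Applying Hoeffding's lemma to the divergence between two softmax policies is also known; see, for example, Huang et al. (2026, Lemma B.13).

The closest ideas come from work on surrogate objectives, going back to Dayan and Hinton (1997). Le Roux (2016, Lemma 1) uses the inequality $\pi'\ge\pi\,(1+\ln(\pi'/\pi))$, and observes that shifting rewards to make them nonnegative costs a Kullback–Leibler (KL) term. Ghosh et al. (2020) and Vaswani et al. (2022) prove related lower bounds for Markov decision processes. Our summation over the other actions is a form of that reward shift, applied to a single logged example. The ingredients are thus known. Our contribution is to combine them into a two-sided estimate that replaces BOPL's smoothness analysis with no loss.

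## 3 PRELIMINARIES

Let $\mathcal X$ be a set of contexts and $\mathcal A$ a finite set of actions. A *policy* $\pi$ assigns to each context $x$ a distribution $\pi(x)$ on $\mathcal A$, with entries $\pi(a\mid x)$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^{\mathcal A}$.

### 3.1 Softmax Ensemble Policies

Fix a class $\mathcal F$ of *predictors* $f:\mathcal X\times\mathcal A\to\mathbb R$, and write $f(x)$ for the vector $(f(x,a))_{a\in\mathcal A}$. Predictors $f_1,\dots,f_t$ and real weights $\alpha_1,\dots,\alpha_t$ determine an ensemble and a policy,

$$
F_t=\sum_{k=1}^t\alpha_kf_k,
\qquad
\pi_t(a\mid x)=\frac{e^{F_t(x,a)}}{\sum_{b\in\mathcal A}e^{F_t(x,b)}} .
$$

In particular, $\pi_0$ is uniform, and

$$
\pi_t(a\mid x)\;\propto\;\pi_{t-1}(a\mid x)\,e^{\alpha_tf_t(x,a)}. \tag{1}
$$

### 3.2 Off-Policy Learning

A dataset $S=(x_i,a_i,p_i,r_i)_{i=1}^n$ records contexts, logged actions, propensities $p_i>0$ and rewards $r_i\in\mathbb R$. It is fixed throughout, and we assume nothing about how it was generated. The *empirical risk* of a policy is

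$$
\hat L(\pi)=-\frac1n\sum_{i=1}^n\frac{r_i}{p_i}\,\pi(a_i\mid x_i).
$$

Let $\hat L^\star=\inf_\pi\hat L(\pi)$, where the infimum is over all policies. It is finite because probabilities lie in $[0,1]$.

## 4 BOOSTED OFF-POLICY LEARNING

### 4.1 The BOPL Algorithm

In round $t$, BOPL rates a predictor $f$ by

$$
G_t(f)=\frac1n\sum_{i=1}^n\frac{r_i}{p_i}\,\pi_{t-1}(a_i\mid x_i)\Big(f(x_i,a_i)-\pi_{t-1}(x_i)^\top f(x_i)\Big).
$$

> **Algorithm 1** (BOPL; London et al., 2023). Given $T\ge1$ and a scale $Z>0$, start from $F_0=0$. For $t=1,\dots,T$:
>
> 1. Choose $f_t\in\mathcal F$ to maximize $|G_t(f)|$ subject to $\frac1n\sum_{i=1}^n\frac{|r_i|}{p_i}\|f(x_i)\|^2=Z$.
> 2. Set $\alpha_t=2G_t(f_t)/Z$.
> 3. Set $F_t=F_{t-1}+\alpha_tf_t$.

### 4.2 Analysis of BOPL

The following is Theorem 1 of London et al. (2023). We prove it in Appendix B, using one lemma from Appendix A.

**Theorem 1.** *Fix any dataset, and put $\Delta_0=\hat L(\pi_0)-\hat L^\star$. For every $T\ge1$ and $Z>0$, the output of Algorithm 1 satisfies*

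$$
\hat L(\pi_T)-\hat L^\star\;\le\;\Delta_0\exp\left(-\frac{Z}{4\Delta_0}\sum_{t=1}^T\alpha_t^2\right).
$$

When $\Delta_0=0$, the right side is read as its limit, $0$.

The lemma says that adding a vector $v$ to the scores changes each probability by its linear prediction, up to an error of at most $\|v\|^2/4$. In round $t$, the linear terms lower the risk by $Z\alpha_t^2/2$, and the errors give back at most half of that. Summing over the rounds yields the theorem.

### 4.3 Comparison with the Original Proof

The summation over rounds is the same as in London et al. The difference lies in the error bound. The original proof reaches it as follows:

1. It derives the Hessian of a softmax probability and splits it into an outer product and a covariance matrix.
2. It proves a formula for the spectral norm of a rank-one matrix.
3. It bounds both pieces using that formula, the triangle inequality and Jensen's inequality for the spectral norm.
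4. It combines the two estimates through a cancellation, and maximizes over the probability.
5. It converts the Hessian bound into smoothness and invokes the quadratic upper bound for smooth functions.

The proof below uses no matrices, and it never differentiates the non-convex loss. Its only calculus is the standard proof of Hoeffding's lemma, which concerns a convex function of one variable. Once that classical fact is in hand, the error bound takes two displayed lines, (3) and (4).

## 5 CONCLUSIONS AND FUTURE WORK

BOPL's risk bound follows from a one-sided estimate on the softmax together with conservation of probability. The argument also shows that the error depends only on the span of the score update. For binary base learners, this justifies a step $|\mathcal A|/2$ times as long as BOPL's (Remark 2). We have not tested whether the longer step helps in practice.

## A LINEARIZING THE SOFTMAX

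The *span* of $v\in\mathbb R^{\mathcal A}$ is $\operatorname{sp}(v)=\max_av(a)-\min_av(a)$. For distinct actions $a$ and $b$, we have $(v(a)-v(b))^2\le2v(a)^2+2v(b)^2\le2\|v\|^2$. Hence

$$
\tfrac18\operatorname{sp}(v)^2\le\tfrac14\|v\|^2. \tag{2}
$$

**Lemma 1.** *Let $\pi$ be a distribution on $\mathcal A$, let $v\in\mathbb R^{\mathcal A}$, and let $\pi'$ be the distribution with $\pi'(a)\propto\pi(a)e^{v(a)}$. Define*

$$
u(a)=v(a)-\pi^\top v,
\qquad
\epsilon(a)=\pi'(a)-\pi(a)-\pi(a)u(a).
$$

*Then $|\epsilon(a)|\le\frac18\operatorname{sp}(v)^2$ for every action $a$.*

*Proof.* Put $\delta=\frac18\operatorname{sp}(v)^2$ and $\psi(s)=\ln\sum_a\pi(a)e^{su(a)}$.

Hoeffding's lemma states that $\psi(1)\le\delta$, and we recall why. The derivatives $\psi'(s)$ and $\psi''(s)$ are the mean and variance of $u$ under the distribution proportional to $\pi e^{su}$. Every value of $u$ lies within $\operatorname{sp}(v)/2$ of the midpoint of its range, so this variance is at most $\operatorname{sp}(v)^2/4=2\delta$. Since $\psi(0)=\psi'(0)=0$, integrating twice gives $\psi(1)\le\delta$.

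Now $e^z\ge1+z$ gives, for every action $a$,

$$
\pi'(a)=\pi(a)\,e^{u(a)-\psi(1)}\ge\pi(a)\big(1+u(a)-\delta\big). \tag{3}
$$

That is, $\epsilon(a)\ge-\delta\pi(a)$. The errors sum to zero, because $\pi'$ and $\pi$ each sum to one and $\pi^\top u=0$. Therefore

$$
-\delta\;\le\;\epsilon(a)\;=\;-\sum_{b\ne a}\epsilon(b)\;\le\;\delta\sum_{b\ne a}\pi(b)\;\le\;\delta. \tag{4}
$$

This proves the lemma. ∎

## B PROOF OF THEOREM 1

Fix a round $t$. For each example $i$, apply Lemma 1 with $\pi=\pi_{t-1}(x_i)$ and $v=\alpha_tf_t(x_i)$, so that $\pi'=\pi_t(x_i)$ by (1). Let $\epsilon_i$ be the error at the logged action $a_i$. By (2), we have $|\epsilon_i|\le\frac14\alpha_t^2\|f_t(x_i)\|^2$. The definitions of $\hat L$ and $G_t$ then give

$$
\begin{aligned}
\hat L(\pi_t)-\hat L(\pi_{t-1})
&=-\alpha_tG_t(f_t)-\frac1n\sum_{i=1}^n\frac{r_i}{p_i}\,\epsilon_i\\
&\le-\alpha_tG_t(f_t)+\frac{\alpha_t^2}{4}\cdot\frac1n\sum_{i=1}^n\frac{|r_i|}{p_i}\|f_t(x_i)\|^2\\
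&=-\frac Z2\alpha_t^2+\frac Z4\alpha_t^2
\;=\;-\frac Z4\alpha_t^2 .
\end{aligned} \tag{5}
$$

The last line uses the weight from step 2 of Algorithm 1 and the constraint from step 1.

Write $D=\frac Z4\sum_{t=1}^T\alpha_t^2$. Summing (5) over the rounds yields

$$
\hat L(\pi_T)-\hat L^\star\le\Delta_0-D .
$$

If $\Delta_0>0$, the right side equals $\Delta_0(1-D/\Delta_0)\le\Delta_0e^{-D/\Delta_0}$. If $\Delta_0=0$, it is at most $0$. ∎

**Remark 1.** As in the original analysis, the maximality of $f_t$ plays no role. The theorem holds for any base learner that meets the scale constraint.

**Remark 2.** For $\{\pm1\}$-valued predictors, skipping (2) gives a stronger bound. In this case $\operatorname{sp}(f_t(x_i))\le2$ and $Z=\frac{|\mathcal A|}{n}\sum_i|r_i|/p_i$. Lemma 1 and the first line of (5) show that adding $f_t$ with an arbitrary weight $\alpha$ changes the empirical risk by at most

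$$
-\alpha\,G_t(f_t)+\frac{Z\alpha^2}{2|\mathcal A|}.
$$

Taking $\alpha=\frac{|\mathcal A|}{2}\alpha_t$, where $\alpha_t$ is BOPL's weight, guarantees a decrease of $\frac{|\mathcal A|}{2}\cdot\frac Z4\alpha_t^2$ in that round. This is $|\mathcal A|/2$ times the decrease certified by (5).
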